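# A TT-RANK THRESHOLD FOR EXACT COMPLETION WITH THE LATENT SCHATTEN TT NORM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wang et al. introduced the latent Schatten tensor-train (TT) norm for tensor completion and left open a guarantee in terms of the TT-rank. We show how strong such a guarantee can be for exact recovery from noiseless, uniformly sampled entries. Consider $d\times\cdots\times d$ tensors of fixed even order $K\ge4$ with randomly rotated modes. Let the norm have power weights with a fixed exponent $0<\theta<1/2$, and let $d$ be large. Up to logarithmic factors, the worst-case sample size at TT-rank $r$ is $rd^{K-1-\theta(K-2)}$ for $r\le d^{2\theta}$, and $rd^{K-1}$ for $7Kd^{2\theta}\le r\le d$. A constant-factor increase of the rank therefore removes the whole benefit of the weights. At TT-rank at most $d$, we construct tensors for which exact recovery fails as soon as any one entry is missing.

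**Index Terms**— tensor completion, TT-rank, latent Schatten norm, exact recovery, lower bound

## 1. INTRODUCTION

Convex methods complete a multi-way array by penalizing nuclear norms of its unfoldings. Overlapped norms add these penalties. Latent norms split the tensor into components and charge each component to one unfolding [2, 3]. Their appeal is that the tensor can use whichever unfolding describes it most cheaply.

Wang et al. [1] applied the latent approach to the unfoldings of the TT decomposition [4]. Their experiments weight each unfolding by its smaller dimension raised to the power $-\theta$, with $\theta=0.3$, so balanced unfoldings are cheapest. Their error bound depends on the norm of the true tensor, and they name a bound in terms of the TT-rank as future work. By analogy with matrices, one would expect rank $r$ to need about $r$ times as many samples as rank one.

This paper shows that, for exact recovery, this expectation holds only up to a threshold. We work with large cubical tensors of even order, under Assumptions A.1 and A.2 below, and make three contributions. First, we construct tensors, all of whose TT-ranks are at most $r=\lceil7Kd^{2\theta}\rceil$, at which every subgradient of the norm has squared Frobenius norm $\Omega_K(r^{K/2})$. For the matrix nuclear norm the smallest such value is the rank. Second, we show that after a random rotation these tensors need $rd^{K-1}$ entries, even if the entries are chosen with knowledge of the tensor. Third, we prove upper bounds that match, up to logarithms, on both sides of the threshold.

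## 2. PRELIMINARIES AND RELATED WORK

**Notations.** Tensors have order $K=2J\ge4$ and $D=d^K$ entries. The unfolding $\mathbf T_{<k>}$ has size $d^k\times d^{K-k}$, and $\tilde d_k=d^k+d^{K-k}$. A tensor has TT-rank at most $r$ if all $K-1$ unfoldings have rank at most $r$.

Let $H_k=(\mathbb R^d)^{\otimes k}$. We write $\mathbf P_V$ for the orthogonal projection onto $V$, $\oplus$ for orthogonal sums, and $\mathrm{tr}_{>k}$ for the partial trace over all factors after the $k$-th. For a subspace $V\subset H_k$ and a matrix $\mathbf\Lambda$ on $H_k$, put $\bar V=V\otimes H_{J-k}$ and $\bar{\mathbf\Lambda}=\mathbf\Lambda\otimes\mathbf I$.

We identify a tensor $\mathcal Y$ with the matrix $\mathbf Y$ on $H_J$ with row index $(i_1,\dots,i_J)$ and column index $(i_K,\dots,i_{J+1})$. Then $\mathbf Y_{<k>}\mathbf Y_{<k>}^\top=\mathrm{tr}_{>k}(\mathbf Y\mathbf Y^\top)$ for $k\le J$. Transposing $\mathbf Y$ exchanges the roles of unfoldings $k$ and $K-k$.

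**Latent Schatten TT norm.** The norm of [1] and its dual are
$$\|\mathcal T\|_{Tl\star}=\min_{\mathcal T=\sum_k\mathcal X^{(k)}}\sum_{k=1}^{K-1}\gamma_k\|\mathbf X^{(k)}_{<k>}\|_*,\qquad \|\mathcal Y\|^*_{Tl\star}=\max_k\gamma_k^{-1}\|\mathbf Y_{<k>}\|.$$
Let $\mathbb B$ be the dual unit ball. The subgradients at $\mathcal T$ are the maximizers of $\langle\mathcal T,\cdot\rangle$ on $\mathbb B$. An orthogonal projection acting on the first or the last mode maps $\mathbb B$ into itself. We assume the following throughout.

**A.1** *Power weights.* $\gamma_k\propto\min(d^k,d^{K-k})^{-\theta}$ with $0<\theta<1/2$. We normalize so that $\gamma_k^2=g^{|J-k|}$, where $g=d^{2\theta}$.

**A.2** *Large modes.* $g\ge8$ and $d\ge7Kg$.

For fixed $K$ and $\theta$, A.2 holds for all large $d$. The excluded range $\theta\ge1/2$ gives the *square norm* $\|\mathbf T_{<J>}\|_*$ of [5], because $\|\mathbf Y_{<k>}\|\le d^{|J-k|/2}\|\mathbf Y_{<J>}\|$.

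**Exact recovery.** The estimator of [1] minimizes the squared error on the observed entries subject to $\|\mathcal L\|_\infty\le\alpha$ and $\|\mathcal L\|_{Tl\star}\le\rho$. Suppose the entries of $\mathcal T$ in a set $\Omega$ are observed without noise. We say that $\mathcal T$ is *recovered* if it is the only solution for some $\rho$ and some $\alpha>\|\mathcal T\|_\infty$.

By convexity, this holds exactly when $\mathcal T$ is the unique tensor of least norm with the observed entries. In that case some subgradient at $\mathcal T$ is supported on $\Omega$.

A *random rotation* applies independent Haar orthogonal matrices to the $K$ modes. It preserves the norm and the TT-rank. As in the random orthogonal model of [6], it removes failures caused by spikiness.

**Earlier guarantees.** The bound of [1] is of order $N^{-1/2}$ for $N$ samples and does not vanish with the noise. For the latent norm of the mode-$k$ unfoldings, [2] bounds the denoising error by the smallest mode rank under additional spectral constraints, and [3] bounds the excess risk. Li et al. [7] identify incoherent latent components of a fully observed tensor. TT-rank guarantees are known for the overlapped Schatten TT norm [8] and for nonconvex methods [9].

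The closest lower bound is that of Mu et al. [5], who build on [10]. They show that the overlapped Tucker norm can need $\Omega(rd^{K-1})$ Gaussian measurements. Their method uses the angle between the signal and its subgradients. We use the same idea below the threshold, but it gives a bound linear in $r$ and does not detect the jump.

**Borrowed tools.** Equations of Lyapunov type also describe optimal decompositions for sums of row and column norms [11]. The construction uses that geometric sequences factor over the digits of their index [12], purification of a positive semidefinite matrix as in quantum information, and a chain of exposed faces as in facial reduction [13]. The upper bounds adapt the golfing scheme [14, 15].

## 3. THE PROPOSED CONSTRUCTION

We build a tensor $\mathcal Y\in\mathbb B$ of large Frobenius norm, together with $J$ linear functionals of small TT-rank. Maximizing these functionals in turn forces agreement with $\mathcal Y$ on larger and larger subspaces, starting at the central unfolding and ending at the first.

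### 3.1. A subspace with many scales

The first lemma gives a Lyapunov equation whose right-hand side has rank one and whose solution is close to a projection of large rank. Only $b$ constraints per mode are needed to cut out the range of this projection. Coordinates are numbered from $0$.

**Lemma 1.** *Let $b\ge2$ be even, $m\ge3$, $\ell\ge1$ and $X=\mathbb R^b$. For each $q\in(0,1)$ there are subspaces $G_l\subset E_l$ $(0\le l\le\ell)$ and $C_l$ $(1\le l\le\ell)$ of $\mathbb R^m\otimes X^{\otimes l}$, a positive definite $\mathbf\Lambda$ on $\mathbb R^m$, a vector $\mathbf u\in G_\ell$, and a symmetric $\mathbf Z$ with range in $E_\ell$, such that:*

*(a) $E_0=\mathbb R^m$, $E_{l-1}\otimes X=E_l\oplus C_l$ and $\dim C_l=b$.*

*(b) $\dim G_l\le2b+1$ and $G_l+C_l\subset G_{l-1}\otimes X$.*

*(c) $\mathbf{AZ}+\mathbf{ZA}=\mathbf{uu}^\top$, where $\mathbf A=\mathbf P_{E_\ell}(\mathbf\Lambda\otimes\mathbf I)\mathbf P_{E_\ell}$.*

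*(d) As $q\to0$, we have $\mathbf Z-\mathbf P_{E_\ell}\to0$, and $E_l,C_l$ tend to coordinate subspaces. The limit of $C_l$ is $\mathbf e\otimes X$, where $\mathbf e$ is the lexicographically first basis vector in the limit of $E_{l-1}$.*

*Proof.* Put $q_l=q^{1/b^l}$, $n_0=m$ and $n_l=b(n_{l-1}-1)$. Let $\mathbf v_l(\eta)=(\eta^i)_{0\le i<n_l}$. Define surjections $\nabla_l:\mathbb R^{n_{l-1}}\otimes X\to\mathbb R^{n_l}$ by
$$(\nabla_l\mathbf w)_{bi+x}=w_{i+1,x}+q_l^{x+1/2}w_{i,x},\qquad 0\le i\le n_{l-1}-2,\quad 0\le x<b .$$
Let $\mathbf\Pi_0=\mathbf I$ and $\mathbf\Pi_l=\nabla_l(\mathbf\Pi_{l-1}\otimes\mathbf I)$. Let $E_l$ be the row space of $\mathbf\Pi_l$, and let $C_l=(E_{l-1}\otimes X)\cap\ker\mathbf\Pi_l$. With $+$ denoting the pseudo-inverse, $C_l$ has the basis
$$\mathbf\Pi_{l-1}^+\mathbf v_{l-1}(-q_l^{x+1/2})\otimes\mathbf e_x,\qquad0\le x<b.\tag{1}$$
This gives (a). As $q\to0$, $\nabla_l$ tends to the map that deletes the coordinates $(0,x)$ and keeps the others in order. This gives the limits of the subspaces in (d), and also $\mathbf\Pi_l\mathbf\Pi_l^\top\to\mathbf I$.

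For (b), set
$$\Xi_l=\{q_l\}\cup\{\pm q_l^{(x+1/2)/b}:0\le x<b\},\qquad G_l=\mathrm{span}\{\mathbf\Pi_l^+\mathbf v_l(\eta):\eta\in\Xi_l\}.$$
By (1), $C_l\subset G_{l-1}\otimes X$. If $\eta\in\Xi_l$, then $\eta^b$ is a positive element of $\Xi_{l-1}$. The vector
$$\mathbf w=\mathbf\Pi_{l-1}^+\mathbf v_{l-1}(\eta^b)\otimes\Big(\frac{\eta^x}{\eta^b+q_l^{x+1/2}}\Big)_{0\le x<b}$$
lies in $G_{l-1}\otimes X$ and satisfies $\mathbf\Pi_l\mathbf w=\mathbf v_l(\eta)$. Hence $\mathbf\Pi_l^+\mathbf v_l(\eta)=\mathbf w-\mathbf P_{C_l}\mathbf w$ lies in $G_{l-1}\otimes X$ too.

Next let $\mathbf S_l=\mathrm{diag}\,\mathbf v_l(q_l)$ and $\mathbf\Lambda=\mathbf S_0^2$. Row $bi+x$ of $\nabla_l(\mathbf S_{l-1}\otimes\mathbf I)$ is
$$q_l^{1/2}\,q_l^{bi+x}\big(\mathbf e_{i,x}+q_l^{b-x-1/2}\mathbf e_{i+1,x}\big)^\top .$$
The vectors in parentheses tend to an orthonormal family. By induction, $\mathbf\Pi_l(\mathbf S_0\otimes\mathbf I)=a_l\mathbf S_l\mathbf M_l$ with scalars $a_l>0$ and $\mathbf M_l\mathbf M_l^\top\to\mathbf I$.

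Take $l=\ell$ and drop the subscript on $\mathbf\Pi,\mathbf S,\mathbf M,a$. Set $\mathbf u=\sqrt2\,a\,\mathbf\Pi^+\mathbf v_\ell(q_\ell)$. Since $\mathbf A$ is positive definite on $E_\ell$, equation (c) has a unique solution $\mathbf Z$ on $E_\ell$, and it is symmetric.

It remains to find the limit of $\mathbf Z$. Write $\mathbf{\Pi\Pi}^\top=\mathbf{RR}^\top$ with $\mathbf R$ *upper* triangular and $\mathbf R\to\mathbf I$. Then $\mathbf O=\mathbf R^{-1}\mathbf\Pi$ maps $E_\ell$ isometrically onto $\mathbb R^{n_\ell}$. The diagonal entries $s_i=q_\ell^i$ of $\mathbf S$ decrease, so $\tilde{\mathbf R}=\mathbf S^{-1}\mathbf R^{-1}\mathbf S\to\mathbf I$. We obtain
$$\mathbf{OAO}^\top=a^2\mathbf{S\Gamma S},\qquad\mathbf{Ou}=\sqrt2\,a\,\mathbf{Sh},$$
where $\mathbf\Gamma=\tilde{\mathbf R}\mathbf{MM}^\top\tilde{\mathbf R}^\top\to\mathbf I$ and $\mathbf h=\tilde{\mathbf R}\mathbf 1\to\mathbf 1$. Substitute $(\mathbf{OZO}^\top)_{ij}=2s_is_jz_{ij}/(s_i^2+s_j^2)$. Equation (c) becomes
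$$\sum_p\Gamma_{ip}z_{pj}\frac{s_p^2}{s_p^2+s_j^2}+\sum_pz_{ip}\Gamma_{pj}\frac{s_p^2}{s_i^2+s_p^2}=h_ih_j .$$
For $\mathbf\Gamma=\mathbf I$ the left side equals $z_{ij}$, and all the fractions lie in $[0,1]$. The linear operator on the left therefore tends to the identity. Thus $z_{ij}\to1$ and $\mathbf{OZO}^\top\to\mathbf I$. ∎

### 3.2. The dual tensor

Set $b=2(\lfloor g\rfloor+1)$ and $\epsilon=1-2g/b$. Then
$$2g<b\le2g+2\le9g/4,\qquad0<\epsilon b\le2 .$$
Split $\mathbb R^d=X\oplus F$ with $\dim X=b$. Let $(\boldsymbol\phi_p)$ be an orthonormal basis of $F$, indexed modulo $d-b$.

Start from any $U_1\subset\mathbb R^d$ with $5\le\dim U_1\le d-b$. For $k=1,\dots,J-1$, the two steps below produce $U_{k+1}\subset H_{k+1}$ of dimension $(k+1)b$. They also produce spaces $E_{k,i}\subset H_i$, and they maintain the property
$$U_k,\ E_{1,k},\dots,E_{k-1,k}\ \text{ are mutually orthogonal.}\tag{2}$$

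**Step 1.** Split $U_k=U_k'\oplus E_{k,k}$ with $\dim U_k'=2k$. By A.2, $m=\dim E_{k,k}$ lies in $[3,d-b]$. Apply Lemma 1 with $\mathbb R^m=E_{k,k}$ and $\ell=J-k$. Denote its objects by $E_{k,k+l}$, $C_{k,k+l}$, $G_{k,k+l}$, $\mathbf\Lambda_k$, $\mathbf A_k$, $\mathbf u_k$ and $\mathbf Z_k$. For $k\le i\le J$ define
$$\mathbf\Sigma_{k,i}=\tau_k^2\,\mathrm{tr}_{>i}\mathbf Z_k^2+\epsilon\sum_{l=i+1}^J\gamma_l^2\,\mathrm{tr}_{>i}\mathbf P_{C_{k,l}}.\tag{3}$$
This matrix is positive semidefinite with range in $E_{k,i}$. Its second term has trace at most $2\gamma_i^2/(g-1)\le2\gamma_i^2/7$. Since $m-b/g\ge3/4$, we can choose $\tau_k>0$ so that
$$\mathrm{tr}\,\mathbf\Sigma_{k,k}=(m-b/g)\gamma_k^2.\tag{4}$$
We fix $q$ small enough for the next lemma.

**Lemma 2.** *For small $q$, we have $\|\mathbf\Sigma_{k,i}\|<\gamma_i^2$ for all $k\le i\le J$.*

*Proof.* It suffices to check the limit $q\to0$, where all the matrices in (3) are diagonal. Let $t=\lim\tau_k^2b^\ell/\gamma_k^2$.

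By Lemma 1(d), the first deleted space is $\mathbf e_0\otimes X$ and the second is $\mathbf e_1\otimes\mathbf e_0\otimes X$. All later ones also have first factor $\mathbf e_1$. So $\mathbf e_p\otimes X^{\otimes\ell}$ survives for every $p\ge2$. Now (4) gives $(m-2)t\le m-b/g<m-2$, that is, $t<1$.

For $i>k$, the first term of (3) has norm at most $t\gamma_i^2(g/b)^{i-k}<\gamma_i^2/2$. The second has norm at most $2\gamma_i^2/7$.

For $i=k$, consider the diagonal of $\mathbf\Sigma_{k,k}/\gamma_k^2$. It equals $t$ at $p\ge2$ and is at most $2/g$ at $p=0$. At $p=1$ it equals $t$ if $\ell=1$. Otherwise it is at most $1-1/b+2/(g(g-1))$, which is less than $1$ because $2b\le9g/2<g(g-1)$. ∎

**Step 2.** By Lemma 2 and (4), the matrix
$$\mathbf\Delta=(\gamma_k^2\mathbf P_{E_{k,k}}-\mathbf\Sigma_{k,k})/\gamma_{k+1}^2$$
is positive semidefinite with trace $b$. Let $\sum_{p=1}^m\omega_p\mathbf w_p\mathbf w_p^\top$ be its eigendecomposition on $E_{k,k}$. The vectors
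$$\mathbf f_a=\sum_{p=1}^m\sqrt{\omega_p/b}\;\mathbf w_p\otimes\boldsymbol\phi_{p+a},\qquad1\le a\le b,$$
are orthonormal and satisfy $\mathrm{tr}_{>k}\mathbf f_a\mathbf f_a^\top=\mathbf\Delta/b$, since $b,m\le d-b$.

The spaces $U_k'\otimes\mathrm{span}(\boldsymbol\phi_1,\dots,\boldsymbol\phi_{b/2})$ and $\bigoplus_{j\le k}C_{j,k+1}$ both have dimension $kb$. Take orthonormal bases $(\mathbf h_a)$ and $(\mathbf c_a)$ of them. Define $U_{k+1}$ as the span of the orthonormal vectors
$$\mathbf f_a\quad(1\le a\le b),\qquad\sqrt{1-\epsilon}\,\mathbf h_a+\sqrt\epsilon\,\mathbf c_a\quad(1\le a\le kb).\tag{5}$$
Lemma 1(a) and $F\perp X$ give (2) at $k+1$. The cross terms $\mathbf h_a\mathbf c_a^\top$ have zero partial trace, and $(1-\epsilon)b/2=g$. Therefore
$$\gamma_{k+1}^2\mathrm{tr}_{>k}\mathbf P_{U_{k+1}}=\gamma_k^2\mathbf P_{U_k}-\mathbf\Sigma_{k,k}+\epsilon\gamma_{k+1}^2\sum_{j\le k}\mathrm{tr}_{>k}\mathbf P_{C_{j,k+1}}.\tag{6}$$

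After the last step, define the symmetric matrix
$$\mathbf Y=\mathbf P_{U_J}+\sum_{j<J}\tau_j\mathbf Z_j .$$

**Lemma 3.** *We have $\mathcal Y\in\mathbb B$ and $\mathbf Y_{<1>}\mathbf Y_{<1>}^\top=\gamma_1^2\mathbf P_{U_1}$. Every unit vector $\mathbf v\in U_k$, $k\le J$, satisfies $\|\mathbf v^\top\mathbf Y_{<k>}\|_2=\gamma_k$.*

*Proof.* We claim that
$$\mathrm{tr}_{>k}\mathbf Y^2=\gamma_k^2\mathbf P_{U_k}+\sum_{j<k}\mathbf\Sigma_{j,k}.$$
For $k=J$ this follows from (2). The step from $k+1$ to $k$ follows from (6) and
$$\mathbf\Sigma_{j,k}=\mathrm{tr}_{>k}\big(\mathbf\Sigma_{j,k+1}+\epsilon\gamma_{k+1}^2\mathbf P_{C_{j,k+1}}\big).$$
The summands in the claim have orthogonal ranges by (2), so Lemma 2 gives the assertions for $k\le J$. The symmetry of $\mathbf Y$ covers the other unfoldings. ∎

### 3.3. The hard tensors

Put $\mathbf T_J=\mathbf P_{U_J}$ and $\mathbf T_k=\mathbf u_k\mathbf u_k^\top$ for $k<J$. Let $\mathbb B_{J+1}=\mathbb B$, and let $\mathbb B_k$ be the set of maximizers of $\langle\mathcal T_k,\cdot\rangle$ on $\mathbb B_{k+1}$.

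**Lemma 4.** *Every $\mathcal Y'\in\mathbb B_1$ satisfies $\mathbf P_{U_1}\mathbf Y'_{<1>}=\mathbf Y_{<1>}$.*

*Proof.* Say that a set *pins* $\mathbf w\in H_J$ if $\mathbf Y'\mathbf w=\mathbf Y'^\top\mathbf w=\mathbf{Yw}$ for every $\mathcal Y'$ in the set. The pinned vectors form a subspace.

Let $\mathbf\Lambda=\sum_a\lambda_a\mathbf v_a\mathbf v_a^\top$, where $\lambda_a>0$ and $(\mathbf v_a)$ is an orthonormal basis of some $V\subset U_k$. For $\mathcal Y'\in\mathbb B$, Lemma 3 and the Cauchy–Schwarz inequality give
$$\langle\bar{\mathbf\Lambda}\mathbf Y,\mathbf Y'\rangle=\sum_a\lambda_a\langle\mathbf v_a^\top\mathbf Y_{<k>},\mathbf v_a^\top\mathbf Y'_{<k>}\rangle\le\gamma_k^2\,\mathrm{tr}\,\mathbf\Lambda .$$
Equality holds exactly when $\mathbf v_a^\top\mathbf Y'_{<k>}=\mathbf v_a^\top\mathbf Y_{<k>}$ for all $a$. Apply this also to $\mathbf Y'^\top$, and put $\mathbf\Phi_\Lambda=\bar{\mathbf\Lambda}\mathbf Y+\mathbf Y\bar{\mathbf\Lambda}$. We find that
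$$\mathbf Y\text{ maximizes }\langle\mathbf\Phi_\Lambda,\cdot\rangle\text{ on }\mathbb B,\text{ and the set of maximizers pins }\bar V.\tag{7}$$

We show by downward induction that $\mathcal Y\in\mathbb B_k$, and that $\mathbb B_k$ pins $\bar U_i$ for $i\ge k$ and every $\bar C_{j,i}$ with $i>k$. For $k=J$, use (7) with $\mathbf\Lambda=\mathbf P_{U_J}$, for which $\mathbf\Phi_\Lambda=2\mathbf T_J$.

Assume the statement for $k+1$. Let $\mathbf Q$ project onto the orthogonal complement of all the vectors pinned by $\mathbb B_{k+1}$. Then
$$\mathbf Y'-\mathbf Y=\mathbf Q(\mathbf Y'-\mathbf Y)\mathbf Q\qquad\text{for }\mathcal Y'\in\mathbb B_{k+1}.\tag{8}$$
The space $U_J$ is pinned. For $j>k$, the range of $\mathbf Z_j$ lies in $\bar U_j$ and is also pinned. Hence $\mathbf{YQ}=\sum_{j\le k}\tau_j\mathbf Z_j\mathbf Q$, and the $j$-th term has range in $\bar E_{j,k}$.

First take $\mathbf\Lambda=\mathbf P_{U_k'}$. Since $U_k'\perp E_{j,k}$ for $j\le k$, we get $\bar{\mathbf\Lambda}\mathbf{YQ}=0$ and so $\mathbf Q\mathbf\Phi_\Lambda\mathbf Q=0$. By (8), every element of $\mathbb B_{k+1}$ is a maximizer in (7). Thus $\mathbb B_{k+1}$ already pins $\bar U_k'$. It also pins $\bar U_{k+1}$, so by (5) and $\epsilon>0$ it pins every $\bar C_{j,k+1}$.

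Now take $\mathbf\Lambda=\mathbf\Lambda_k$, extended by zero outside $E_{k,k}$. Then $\bar{\mathbf\Lambda}\mathbf{YQ}=\tau_k\bar{\mathbf\Lambda}\mathbf Z_k\mathbf Q$. By Lemma 1(a), the range of $(\bar{\mathbf\Lambda}-\mathbf A_k)\mathbf Z_k$ lies in $\sum_{i>k}\bar C_{k,i}$, which is pinned. Lemma 1(c) now gives
$$\mathbf Q\mathbf\Phi_\Lambda\mathbf Q=\tau_k\mathbf Q(\mathbf A_k\mathbf Z_k+\mathbf Z_k\mathbf A_k)\mathbf Q=\tau_k\mathbf Q\mathbf T_k\mathbf Q .$$
By (8), the functionals of $\mathbf\Phi_\Lambda$ and $\tau_k\mathbf T_k$ differ by a constant on $\mathbb B_{k+1}$. By (7), $\mathcal Y\in\mathbb B_k$ and $\mathbb B_k$ pins $\bar E_{k,k}$. It therefore pins $\bar U_k$, which completes the induction. The case $k=1$ is the lemma. ∎

**Lemma 5.** *Let $U\subset\mathbb R^d$ have dimension $r\ge10$. There is a tensor $\mathcal Y$ with $\mathbf Y_{<1>}\mathbf Y_{<1>}^\top=\gamma_1^2\mathbf P_U$ and the following property. For every $\delta>0$ there is a tensor $\mathcal T$ such that:*

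*(a) unfoldings $1$ and $K-1$ have rank at most $r$, and all others have rank at most $7Kg$;*

*(b) every subgradient $\mathcal Y'$ at $\mathcal T$ satisfies $\|\mathbf P_U\mathbf Y'_{<1>}-\mathbf Y_{<1>}\|_F<\delta$.*

*Proof.* Consider first one run of the construction. On a compact set, as $\nu\downarrow0$, the maximizers of $\langle\mathcal A+\nu\mathcal A',\cdot\rangle$ accumulate only at points that maximize $\langle\mathcal A',\cdot\rangle$ among the maximizers of $\langle\mathcal A,\cdot\rangle$. Start from $\mathcal T_1$ and apply this on $\mathbb B_3,\dots,\mathbb B_{J+1}$ in turn. We obtain $\mathcal T=\sum_k\nu_k\mathcal T_k$, with $\nu_k>0$, all of whose maximizers on $\mathbb B$ are at distance less than $\delta/2$ from $\mathbb B_1$. By Lemma 4, (b) holds for $U_1$ with $\delta/2$.

To bound the ranks, let $V_k=U_k+\sum_{j<k}G_{j,k}$. By (5), Lemma 1(b) and $G_{k,k}\subset U_k$, we have $V_{k+1}\subset V_k\otimes\mathbb R^d$. The symmetric matrix $\mathbf T$ has range in $V_J\subset\bar V_k$. So unfoldings $k$ and $K-k$ have rank at most $\dim V_k$. This is $\dim U_1$ for $k=1$, and at most $J(3b+1)$ for $k\ge2$.

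Now split $U$ into orthogonal parts of dimensions $\lfloor r/2\rfloor$ and $\lceil r/2\rceil$, both in $[5,d-b]$. Run the construction on each part, and add the two tensors $\mathcal Y$ and the two tensors $\mathcal T$. Since $2J(3b+1)\le K(6g+7)\le7Kg$, (a) holds.

Each summand of $\mathcal T$ has its first and last modes in its own part of $U$. By projection, it has a subgradient with the same property. The sum of these two subgradients lies in $\mathbb B$, because all its unfoldings are block diagonal. So the norms of the two summands add, and every subgradient at $\mathcal T$ is a subgradient at both summands. This gives (b). ∎

In particular, every subgradient at $\mathcal T$ has Frobenius norm at least $\sqrt{rg^{J-1}}-\delta$.

## 4. STATISTICAL PERFORMANCE

One more lemma is needed for the upper bounds. It shows that a short subgradient suffices for recovery. Put
$$N_0=\frac{d^{K-1}}{g^{J-1}}=d^{K-1-\theta(K-2)},\qquad W=\sum_k\frac{\tilde d_k}{\gamma_k^2},\qquad\lambda=c_0(2\log D)^{K+2},$$
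where $c_0$ is a large universal constant. By A.2, $W\le4d^J\sum_{i=0}^{J-1}(d/g)^i\le8N_0$.

**Lemma 6.** *Suppose $\mathcal T$ has a subgradient $\mathcal Y$ with $\|\mathcal Y\|_F^2\le\kappa$, where $\kappa\ge1$. A random rotation of $\mathcal T$ is recovered from $N\ge\lambda\kappa W$ i.i.d. uniform entries with probability at least $1-3/D$. The same holds for the square norm with $W=\tilde d_J$.*

*Proof.* For the square norm, keep only $k=J$ in what follows.

*A subspace.* At most $4\kappa/\gamma_k^2$ singular values of $\mathbf Y_{<k>}$ exceed $\gamma_k/2$. For each corresponding singular pair $(\mathbf a,\mathbf a')$, take all tensors whose $k$-th unfolding has the form $\mathbf{ax}^\top+\mathbf x'\mathbf a'^\top$. Let $S$ be the span of $\mathcal Y$ and these tensors, over all $k$. Then $\dim S\le s:=5\kappa W$.

If $\mathcal Z\perp S$ and $\|\mathcal Z\|^*_{Tl\star}\le1/2$, then $\mathcal Y\pm\mathcal Z\in\mathbb B$. Their midpoint maximizes $\langle\mathcal T,\cdot\rangle$, so both are subgradients.

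*Incoherence.* Let $p=2\log D$. A uniform unit vector $\mathbf o\in\mathbb R^d$ satisfies $\|\langle\mathbf x,\mathbf o\rangle\|_{L^p}\le\sqrt{p/d}\,\|\mathbf x\|_2$. Apply this to each mode, using Minkowski's inequality. An entry of a randomly rotated unit tensor then has $L^p$ norm at most $(p/d)^{K/2}$.

Use this for $\mathcal Y$ and for an orthonormal basis of $S$, and set $\mu=e^2p^K$. By Markov's inequality and a union bound, with probability at least $1-2/D$ the rotated objects satisfy
$$\|\mathcal Y\|_\infty^2\le\mu\kappa/D,\qquad\|\mathbf P_S\mathcal E\|_F^2\le\mu s/D\quad\text{for every standard basis tensor }\mathcal E.$$
Fix such a rotation.

*Concentration.* We use the matrix Bernstein inequality [16, Theorem 1.6]. Let $\mathbf X_i$ be independent centered $a\times a'$ matrices of norm at most $R$. If $\sum\mathbb E\mathbf X_i\mathbf X_i^\top$ and $\sum\mathbb E\mathbf X_i^\top\mathbf X_i$ have norm at most $v$, then
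$$\mathbb P\Big(\Big\|\sum\mathbf X_i\Big\|\ge t\Big)\le(a+a')\exp\Big(-\frac{t^2}{2v+2Rt/3}\Big).$$
For a batch of $n=\lceil c_1\mu s\log D\rceil$ sampled basis tensors $\mathcal E_i$, let $\mathfrak R\mathcal Z=(D/n)\sum_i\langle\mathcal E_i,\mathcal Z\rangle\mathcal E_i$. Fix $\mathcal Z\in S$ with $\|\mathcal Z\|_\infty=1$. For a large universal $c_1$, with probability at least $1-D^{-2}$,
$$\|\mathbf P_S(\mathfrak R-\mathbf I)\mathbf P_S\|\le\tfrac12,\qquad\|\mathbf P_S(\mathfrak R-\mathbf I)\mathcal Z\|_\infty\le\tfrac12,\qquad\|\mathbf P_{S^\perp}\mathfrak R\mathcal Z\|^*_{Tl\star}\le\tfrac1{16}\sqrt{D/(\mu\kappa)}.\tag{9}$$
For the first bound, and for each entry in the second, take $R=2\mu s/n$ and $v=\mu s/n$.

For the third, $\mathbf P_{S^\perp}\mathfrak R\mathcal Z$ has mean zero and covariance at most $(D/n)\mathbf I$. For unfolding $k$ we may therefore take $R=2D/n$ and $v=\tilde d_kD/n$. At $t=\gamma_k\sqrt{D/(\mu\kappa)}/16$, both $t^2/v$ and $t/R$ are at least $n/(256\mu\kappa W)$, since $W\ge\sqrt D$ and $\gamma_k\ge1$.

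*The certificate.* Use $L=\lceil3\log_2D\rceil$ independent batches. Set $\mathcal Z_0=\mathcal Y$ and $\mathcal Z_l=\mathcal Z_{l-1}-\mathbf P_S\mathfrak R_l\mathcal Z_{l-1}$. With probability at least $1-1/D$, (9) holds for each $\mathfrak R_l$ and the rescaled $\mathcal Z_{l-1}$. Both the Frobenius norm and the $l_\infty$-norm of $\mathcal Z_l$ are then at least halved at each step.

By the first bound in (9), some $\mathcal Z_*\in S$ satisfies $\mathbf P_S\mathfrak R_1\mathcal Z_*=\mathcal Z_L$ and $\|\mathcal Z_*\|_F\le2^{1-L}\|\mathcal Y\|_F$. The tensor
$$\mathcal Y'=\sum_{l=1}^L\mathfrak R_l\mathcal Z_{l-1}+\mathfrak R_1\mathcal Z_*$$
is supported on $\Omega$, and $\mathbf P_S\mathcal Y'=\mathcal Y$. Using $\|\mathfrak R_1\|\le D$ and $\|\mathcal Y\|_F\le\sqrt D$, we get
$$\|\mathbf P_{S^\perp}\mathcal Y'\|^*_{Tl\star}\le\tfrac18+2^{1-L}D^{3/2}\le\tfrac14 .$$

Let $\mathcal H\ne0$ vanish on $\Omega$. The first bound in (9) shows that $\mathcal H\notin S$. For small $\eta>0$, the tensor $\mathcal Y'+\eta\mathbf P_{S^\perp}\mathcal H$ is a subgradient. Hence
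$$\|\mathcal T+\mathcal H\|_{Tl\star}\ge\|\mathcal T\|_{Tl\star}+\eta\|\mathbf P_{S^\perp}\mathcal H\|_F^2>\|\mathcal T\|_{Tl\star}.\qquad∎$$

We can now state the lower bound. It holds for all sampling patterns at once.

**Theorem 1.** *Assume A.1 and A.2, and let $10\le r\le d$. There is a tensor whose unfoldings $1$ and $K-1$ have rank at most $r$, and whose other unfoldings have rank at most $7Kd^{2\theta}$, with the following property. With probability at least $0.99$ over a random rotation, every set $\Omega$ from which the rotated tensor is recovered contains at least $r$ entries of every mode-1 fiber. In particular,*
$$|\Omega|\ge rd^{K-1}.$$

*Proof.* Take $U$ and $\mathcal Y$ from Lemma 5. Rotating the tensor amounts to observing its coefficients in independent random orthonormal bases $(\mathbf o^{(k)}_i)_i$ of the modes. A mode-1 fiber corresponds to a vector $\mathbf o=\mathbf o^{(2)}_{i_2}\otimes\cdots\otimes\mathbf o^{(K)}_{i_K}$. Let $\beta$ be the minimum of
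$$\mathrm{dist}\big(\mathbf Y_{<1>}\mathbf o,\ \mathrm{span}\{\mathbf P_U\mathbf o^{(1)}_i:i\in I\}\big)\tag{10}$$
over all fibers and all index sets $I$ with $|I|<r$.

Condition on the first basis. The span in (10) is orthogonal to some unit vector $\mathbf v\in U$. The multilinear form $\mathbf v^\top\mathbf Y_{<1>}$ is nonzero, so it is almost surely nonzero at $\mathbf o$. Thus $\beta>0$ almost surely. Choose $\delta>0$ with $\mathbb P(\beta>\delta)\ge0.99$, and only then take $\mathcal T$ from Lemma 5.

Suppose that $\beta>\delta$ and that recovery from $\Omega$ succeeds. Some subgradient $\mathcal Y'$ then lies in the span of the observed basis tensors. If $I$ is the set of observed positions in a fiber, then $\mathbf Y'_{<1>}\mathbf o\in\mathrm{span}\{\mathbf o_i^{(1)}:i\in I\}$. By Lemma 5(b), the distance (10) is less than $\delta$. Hence $|I|\ge r$. ∎

For $r=d$, all $d^K$ entries are needed. By Lemma 6, the square norm recovers the same rotated tensor with high probability from $O(\lambda Kd^{K/2+2\theta})$ uniform entries.

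Let $N^*(r)$ be the least $N$ such that every tensor of TT-rank at most $r$, after a random rotation, is recovered from $N$ i.i.d. uniform entries with probability at least $1/2$.

**Theorem 2.** *Under A.1 and A.2,*
$$\tfrac12\,rN_0\le N^*(r)\le8\lambda\,rN_0\qquad\text{for }1\le r\le d^{2\theta},$$
$$rd^{K-1}\le N^*(r)\le8\lambda\,rd^{K-1}\qquad\text{for }7Kd^{2\theta}\le r\le d.$$
*Moreover, $N^*(r)\le8\lambda\,r^{K/2}N_0$ for all $r\le d$. For fixed $K$ and $\theta$ and $d\to\infty$, the exponent $K/2$ cannot be lowered, even at the cost of further logarithmic factors.*

*Proof. Upper bounds.* Let $\mathcal T$ have TT-rank at most $r$. Project the first mode of any subgradient onto the column space of $\mathbf T_{<1>}$. The result is a subgradient with squared Frobenius norm at most $r\gamma_1^2=rg^{J-1}$. Lemma 6 gives $N^*(r)\le8\lambda rd^{K-1}$.

If $r\le g$, take a compact singular value decomposition $\mathbf T_{<J>}=\mathbf{U\Sigma V}^\top$ and set $\mathbf Y_{<J>}=\mathbf{UV}^\top$. Then $\|\mathcal Y\|_F\le\sqrt r\le\gamma_k$ for $k\ne J$, so $\mathcal Y\in\mathbb B$. Also $\langle\mathcal Y,\mathcal T\rangle=\|\mathbf T_{<J>}\|_*\ge\|\mathcal T\|_{Tl\star}$. Thus $\mathcal Y$ is a subgradient, and Lemma 6 applies with $\kappa=r$.

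*Lower bounds.* The second lower bound follows from Theorem 1. For the first, let $\mathcal T$ be any rotation of $\sum_{a=1}^r\mathbf e_a^{\otimes K}$. It lies in $\mathbb B$, and $\|\mathcal T\|_{Tl\star}=\|\mathcal T\|_F^2=r$.

Every element of $\mathbb B$ has squared Frobenius norm at most $d\gamma_1^2$. Write $\mathcal T_\Omega$ for the restriction of $\mathcal T$ to $\Omega$. A subgradient supported on $\Omega$ forces $r^2\le d\gamma_1^2\|\mathcal T_\Omega\|_F^2$. Since $\mathbb E\|\mathcal T_\Omega\|_F^2\le Nr/D$, Markov's inequality bounds the probability of recovery by $N/(rN_0)$.

*The exponent.* If $r>g$, then $rd^{K-1}=rg^{J-1}N_0\le r^JN_0$. Together with the case $r\le g$, this proves the general upper bound. At $r=\lceil7Kg\rceil\le8Kg$, the second lower bound gives
$$N^*(r)\ge(8K)^{1-J}r^JN_0.$$
This $r$ grows as a positive power of $d$, so no smaller exponent is possible. ∎

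For example, take $\theta=0.3$ and $K=12$. Up to logarithms, the sample size is $rd^8$ for $r\le d^{0.6}$ and $rd^{11}$ for $84d^{0.6}\le r\le d$.

## 5. CONCLUSION

For large cubical tensors of even order and power weights with $0<\theta<1/2$, exact completion with the latent Schatten TT norm has a threshold at TT-rank of order $d^{2\theta}$. Below it, the weights save a factor $d^{\theta(K-2)}$, up to logarithms. Above it, the worst case needs $rd^{K-1}$ entries. Any TT-rank error bound for the estimator of [1] that is zero for noiseless data must respect these sample sizes.

The hard tensors are built from widely separated scales, and we give no lower bound on the size of the error when recovery fails. The results therefore do not contradict the bound of [1], nor do they exclude rank-based bounds that stay positive without noise. The window $d^{2\theta}<r<7Kd^{2\theta}$ remains open, as do formats with small modes, such as the one used in the experiments of [1].

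## References

[1] A. Wang, X. Song, X. Wu, Z. Lai, and Z. Jin, "Latent Schatten TT norm for tensor completion," in *ICASSP*, 2019.

[2] R. Tomioka and T. Suzuki, "Convex tensor decomposition via structured Schatten norm regularization," in *NIPS*, 2013.

[3] K. Wimalawarne, M. Sugiyama, and R. Tomioka, "Multitask learning meets tensor factorization: task imputation via convex optimization," in *NIPS*, 2014.

[4] I. V. Oseledets, "Tensor-train decomposition," *SIAM J. Sci. Comput.*, vol. 33, 2011.

[5] C. Mu, B. Huang, J. Wright, and D. Goldfarb, "Square deal: Lower bounds and improved relaxations for tensor recovery," in *ICML*, 2014.

[6] E. J. Candès and B. Recht, "Exact matrix completion via convex optimization," *Found. Comput. Math.*, vol. 9, 2009.

[7] C. Li, M. E. Khan, Z. Sun, G. Niu, B. Han, S. Xie, and Q. Zhao, "Beyond unfolding: Exact recovery of latent convex tensor decomposition under reshuffling," in *AAAI*, 2020.

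[8] M. Imaizumi, T. Maehara, and K. Hayashi, "On tensor train rank minimization: Statistical efficiency and scalable algorithm," in *NIPS*, 2017.

[9] J.-F. Cai, J. Li, and D. Xia, "Provable tensor-train format tensor completion by Riemannian optimization," *arXiv:2108.12163*, 2021.

[10] S. Oymak, A. Jalali, M. Fazel, Y. C. Eldar, and B. Hassibi, "Simultaneously structured models with application to sparse and low-rank matrices," *IEEE TIT*, vol. 61, 2015.

[11] L. Cadilhac, "Noncommutative Khintchine inequalities in interpolation spaces of $L_p$-spaces," *Adv. Math.*, vol. 352, 2019.

[12] B. N. Khoromskij, "$O(d\log N)$-quantics approximation of $N$-$d$ tensors in high-dimensional numerical modeling," *Constr. Approx.*, vol. 34, 2011.

[13] J. M. Borwein and H. Wolkowicz, "Facial reduction for a cone-convex programming problem," *J. Austral. Math. Soc.*, vol. 30, 1981.

[14] D. Gross, "Recovering low-rank matrices from few coefficients in any basis," *IEEE TIT*, vol. 57, 2011.

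[15] B. Recht, "A simpler approach to matrix completion," *JMLR*, vol. 12, 2011.

[16] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.
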